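# RANGE CONSTRAINTS CHANGE THE RATE OF IMAGE RESTORATION AT SATURATED EDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constrained restoration algorithms spend much effort on keeping gray levels within their admissible range. We determine what this effort buys at a *saturated* edge, where the image jumps from one end of the range to the other. The setting is a blur of order $a>\max\{d,3\}/2$ in dimension $d\ge2$, with Gaussian noise of level $\varepsilon$.

For black-and-white images whose edges have Hölder regularity $1\le\alpha<a-1/2$, least squares under the range constraint alone has mean square error $O(\varepsilon^{\alpha/(\alpha+a+d/2-1)})$. No penalty or tuning parameter is needed. In white noise this is exactly the minimax rate, and the limit $a-1/2$ cannot be raised.

For arbitrary images, range-constrained wavelet thresholding attains this rate locally, up to a logarithm, at every saturated edge with $1\le\alpha<a+d/2-1$. Clipping after thresholding remains at the rate of $\alpha=1$. We also obtain confidence regions that are valid for all images and whose diameter at black-and-white images adapts to $\alpha$, optimally up to a logarithm in white noise when $\alpha\ne a+d/2-1$.

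## 1. INTRODUCTION

The dynamic range of an image is often the only prior information that is known with certainty. After normalization, it says that the unknown image $u$ on the torus $\mathbb T^d$ belongs to
$$C=\{v\in L^2(\mathbb T^d)\mid 0\le v\le1\}.$$

Pustelnik, Chaux and Pesquet [1, 2] restore $u$ from blurred and noisy data by minimizing $f+g+\iota_C$. Here $f$ is a wavelet penalty, $g$ is a data term and $\iota_C$ is the indicator function of $C$. Their algorithm needs an inner loop because, in general,
$$\operatorname{prox}_{\iota_C+f}\neq P_C\circ\operatorname{prox}_f, \tag{1}$$
where the projection $P_C$ clips the gray levels. On a phantom image, they report a gain of about 1 dB from the constraint. This raises the following question.

**Problem 1.1** Determine how much accuracy the constraint $C$ can bring, and whether the same gain can be obtained by clipping.

We solve this problem, at the level of rates, for saturated edges. For a blur of order $a$, set
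$$b=a+\frac d2,\qquad \theta(\alpha)=\frac{\alpha}{\alpha+b-1}. \tag{2}$$

For images with edges, wavelet thresholding [3] and multiscale total variation methods [4] guarantee a squared error of order $\varepsilon^{\theta(1)}$, up to logarithms. Faster rates have been obtained by building the geometry into the estimator. For the planar Radon transform, curvelets essentially reach the exponent $\theta(2)$ on piecewise smooth images with arbitrary gray levels [5]. Dedicated boundary estimators were studied in [6, 7] for direct observations and in [8] for convex edges in tomography.

Inequality constraints are also known to have a regularizing effect. Positivity helps to recover nearly black objects [9, 10]. A bounded function that is the indicator of a sublevel set of a measured test function is determined by the measurements [11, 12]. Deterministic rates for box-constrained problems under source and measure conditions are given in [13].

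Multiscale data constraints were studied in [14], and confidence regions for constrained finite-dimensional problems in [15]. Adaptive confidence sets exist under shape restrictions [16], but only to a limited extent over smoothness classes [17]. To our knowledge, none of these works shows that a range constraint adapts to the regularity of an edge.

Under Assumption 2.1 below, and for $\alpha\ge1$, we prove the following. The lower bounds in the first and third items are for white noise.

- On black-and-white images with edges of regularity $\alpha\neq a-1/2$, constrained least squares has worst-case risk of exact order $\varepsilon^{\theta(\min\{\alpha,a-1/2\})}$. No estimator improves on $\varepsilon^{\theta(\alpha)}$.
- At a saturated edge of regularity $\alpha\ne b-1$ in an otherwise arbitrary image, the two sides of (1) can have different exponents. For wavelet soft thresholding, the left side achieves $\min\{\theta(\alpha),1/2\}$ up to a logarithm, and the right side at most $\theta(1)$.
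- For $\alpha\neq b-1$, the optimal exponent for the squared diameter, at such black-and-white images, of a confidence region valid on all of $C$ is $\min\{\theta(\alpha),1/2\}$.

For example, let $d=2$ and $a=3$, and take a black-and-white image with smooth edges. The exponent is at most $1/4$ for clipped thresholding. Constrained least squares achieves $5/11$, and constrained thresholding achieves $1/2$. Both exceed $\theta(2)=2/5$, although no directional representation is used.

Section 2 establishes a stability inequality for $C$. Section 3 deals with least squares, and Section 4 compares the two sides of (1). The matching lower bounds are proved in Section 5.

## 2. SOME PROPERTIES OF THE RANGE CONSTRAINT

### 2.1 Framework

We write $\|\cdot\|$ for the norms of $\mathcal H=L^2(\mathbb T^d)$ and of the Hilbert data space $\mathcal G$, and $\|\cdot\|_{H^s}$ for Sobolev norms. The observation is
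$$z(\varphi)=\langle Tu,\varphi\rangle+\varepsilon W(\varphi),\qquad\varphi\in\mathcal G,$$
where $u\in C$. The following is assumed throughout.

**Assumption 2.1**

(i) $d\ge2$ and $a>\max\{d,3\}/2$.

(ii) $T\colon\mathcal H\to\mathcal G$ is linear, and $\|Th\|\asymp\|h\|_{H^{-a}}$ on $\mathcal H$.

(iii) $W$ is a centered linear Gaussian process with $\mathsf E\,W(\varphi)^2\le\|\varphi\|^2$. The noise is *white* when equality holds.

Convolutions whose transfer function is comparable in modulus to $(1+|\xi|)^{-a}$ satisfy (ii). The covariance in (iii) may depend on $u$, so signal-dependent noise of bounded variance is covered.

**Remark 2.2** Suppose only that $\|Th\|\gtrsim\|h\|_{H^{-a}}$. Then $(\mathrm{Id}-\Delta)^{-a/2}=ST$ for a bounded operator $S$. Filtering the data by $S$ restores (ii) and (iii), with $\varepsilon$ multiplied by $\|S\|$.

This applies, with $d=a=2$, to a uniform square blur as in [1], provided the full convolution of the zero-padded image is observed. Indeed, $\partial_1\partial_2Th$ is then a mixed finite difference of $h$, from which $h$ is recovered by a finite sum of shifts.

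Let $\mathcal C^\alpha$ be the Hölder space with $\lceil\alpha\rceil-1$ derivatives, so that $\mathcal C^1$ means Lipschitz. We describe edges by level functions, as in [18].

**Definition 2.3** For $\alpha\ge1$ and $M>0$, $\mathcal W_\alpha(M)$ is the set of functions $\omega$ on $\mathbb T^d$ such that $\|\omega\|_{\mathcal C^\alpha}\le M$ and
$$(\forall t>0)\qquad \operatorname{vol}\{|\omega|\le t\}\le Mt. \tag{3}$$
The corresponding black-and-white images form the class $\mathcal U_\alpha(M)=\{1_{\{\omega>0\}}\mid\omega\in\mathcal W_\alpha(M)\}$.

Condition (3) holds for some $M$ if $\omega$ is continuously differentiable and $0$ is a regular value. The number of objects and their topology are not specified.

Fix an integer $r>b$. Let $(\psi_k)$ be a periodized orthonormal basis of compactly supported wavelets with $r$ continuous derivatives and $r$ vanishing moments. We write $|k|\in\mathbb N$ for the level, the constant function having level $0$, and $h_k=\langle h,\psi_k\rangle$. We use these standard facts [19, 20].

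- **(W1)** $\psi_k$ is supported in a periodized cube $S_k$ of side $\asymp2^{-|k|}$. At each level these cubes have bounded overlap. Derivatives of $\psi_k$ of order $m\le r$ are $O(2^{|k|(m+d/2)})$. In particular, $|h_k|\lesssim2^{-|k|d/2}$ when $|h|\le1$.
- **(W2)** $\|h\|_{H^s}^2\asymp\sum_k2^{2s|k|}h_k^2$ for $s=\pm a$.
- **(W3)** $|\omega_k|\lesssim\|\omega\|_{\mathcal C^\alpha}2^{-|k|(\alpha+d/2)}$ for $\alpha\le r$. Also, $\sum_{|k|=j}|h_k|\lesssim\|h\|_{BV}2^{j(d/2-1)}$.
- **(W4)** $|\varphi|_*=\sum_k2^{a|k|}|\varphi_k|$ is an equivalent norm on the Besov space $B^b_{1,1}$. Multiplication by a smooth function is bounded on this space and on $H^a$.

The constants $K$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,a,T,\alpha,M$, on the basis, and on the window $\chi$ introduced below. When proving upper bounds we may assume that $\alpha\le b$, since the classes are nested up to a change of $M$ and our upper rates are constant for $\alpha>b-1$.

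### 2.2 A stability inequality

If $u=1_{\{\omega>0\}}$ and $v\in C$, then $v-u$ has the sign of $-\omega$. As in [11, 12], we would like to test $v-u$ against $\omega$. However, $\omega$ may be too rough for the data to control this pairing. We therefore keep only the wavelets that lie near the edge.

**Proposition 2.4** Let $1\le\alpha\le b$ and $\omega\in\mathcal W_\alpha(M)$. Let $L\ge M$ be a sufficiently large constant. For $J\in\mathbb N$, set $\sigma=2^{-J}$ and
$$\mathbb K_J=\Big\{k\ \Big|\ |k|\le J,\ \inf_{S_k}|\omega|\le L2^{-|k|}\Big\},\qquad \omega^J=\sum_{k\in\mathbb K_J}\omega_k\psi_k .$$
Then:

(i) $\mathbb K_J$ has $O(2^{j(d-1)})$ elements of level $j$.

(ii) $|\omega-\omega^J|\le\frac12|\omega|+K\sigma^\alpha$ pointwise.

(iii) $\|\omega^J\|_{H^a}^2\lesssim\sum_{j\le J}2^{2j(a-1/2-\alpha)}$ and $|\omega^J|_*\lesssim\sum_{j\le J}2^{j(b-1-\alpha)}$.

*Proof.* (i) Since $\omega$ is Lipschitz, the cubes $S_k$ in question lie in $\{|\omega|\le K2^{-j}\}$. Apply (3) and bounded overlap.

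(ii) By (W1) and (W3), $\sum_{|k|=j}|\omega_k\psi_k|\lesssim2^{-j\alpha}$, with a constant independent of $L$. The levels above $J$ thus contribute $O(\sigma^\alpha)$.

If $|k|\le J$, $k\notin\mathbb K_J$ and $x\in S_k$, then $2^{-|k|}<|\omega(x)|/L\le1$. At $x$, these terms contribute $O((|\omega(x)|/L)^\alpha)$. As $\alpha\ge1$, this is at most $|\omega(x)|/2$ for large $L$.

(iii) Combine (i) with (W2), (W3) and the definition of $|\cdot|_*$. ∎

A *window* is a smooth function $\chi\colon\mathbb T^d\to[0,1]$. The *saturation defect* of $u\in C$, relative to $\omega$ and $\chi$, is
$$\mathcal E=\int\chi\,|u-1_{\{\omega>0\}}|\,|\omega| .$$
It vanishes when $u=1_{\{\omega>0\}}$ on the support of $\chi$, whatever $u$ is elsewhere.

**Proposition 2.5** In the setting of Proposition 2.4, let $u,v\in C$ and $h=v-u$. Then, for every window $\chi$ and every $J$,
$$\Big(\int\chi|h|\Big)^2\le4M\int\chi|h||\omega|\ \lesssim\ \mathcal E+\sigma^{2\alpha}+|\langle h,\chi\omega^J\rangle| . \tag{4}$$

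*Proof.* Set $D=\int\chi|h||\omega|$. By (3), $\int\chi|h|\le Mt+D/t$ for all $t>0$. Minimizing in $t$ gives the first inequality, which is the usual consequence of a condition of type (3) [13, 18].

Let $w=1_{\{\omega>0\}}$. Since $u,v\in C$,
$$-h\omega=(|v-w|-|u-w|)\,|\omega|\ge|h||\omega|-2|u-w||\omega| .$$
Together with Proposition 2.4(ii), this yields
$$-\langle h,\chi\omega^J\rangle\ge\tfrac12D-2\mathcal E-K\sigma^\alpha\int\chi|h|\ge\tfrac12D-2\mathcal E-2K\sigma^\alpha\sqrt{MD}.$$
Young's inequality concludes the proof. ∎

## 3. CONSTRAINED LEAST SQUARES

### 3.1 Main result

Since $2a>d$, we have $\sum_k\|T\psi_k\|^2<+\infty$. Hence $\xi=\sum_kW(T\psi_k)\psi_k$ belongs to $\mathcal H$ almost surely. The least squares criterion is
$$g(v)=\tfrac12\|Tv\|^2-\sum_kv_k\,z(T\psi_k),$$
and it satisfies
$$g(u+h)-g(u)=\tfrac12\|Th\|^2-\varepsilon\langle\xi,h\rangle . \tag{5}$$

We allow a penalty $f(v)=\sum_k\phi_k(v_k)$, where $\phi_k$ is convex, vanishes at $0$ and is $\mu2^{-a|k|}$-Lipschitz for some $\mu\ge0$. The choice $\mu=0$ means no penalty. The choice $\mu\asymp\varepsilon$ covers $\ell^1$ penalties weighted by the noise level of each subband.

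The function $f+g$ is strictly convex, and it is weakly continuous on the weakly compact set $C$. It therefore has a unique minimizer on $C$. We consider any random element $\hat u$ such that
$$\hat u\in C,\qquad (f+g)(\hat u)\le\min_C(f+g)+\varepsilon^2 . \tag{6}$$
Any algorithm with feasible iterates that converges weakly to the minimizer, such as that of [1], reaches (6) in finitely many steps.

**Theorem 3.1** Let $\alpha\ge1$ with $\alpha\ne a-1/2$, and set $\beta=\min\{\alpha,a-1/2\}$. Suppose that $u\in\mathcal U_\alpha(M)$ and $\nu=\varepsilon+\mu\le1$. Then every $\hat u$ satisfying (6) obeys
$$\mathsf E\|\hat u-u\|^2\le\mathsf E\|\hat u-u\|_{L^1}\lesssim\nu^{\theta(\beta)} .$$

The estimator depends on neither $\alpha$ nor $M$. When $f=0$, the exact minimizer does not depend on $\varepsilon$ either.

### 3.2 Control of the noise

Set
$$Z_k=1+2^{a|k|}|W(T\psi_k)|,\qquad\Xi(h)=\sum_k2^{-a|k|}Z_k|h_k| .$$
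The variables $2^{a|k|}W(T\psi_k)$ are Gaussian with bounded variances. Thus $\mathsf EZ_k^4\lesssim1$, and the maximum of any $n$ of the $Z_k$ has second moment $O(1+\log n)$. No independence is needed.

There are about $\sigma^{-d}$ wavelets above a scale $\sigma$. The next result shows that, under the range constraint, they cost only as much as the $\sigma^{-(d-1)}$ wavelets along the edge.

**Proposition 3.2** Let $u=1_{\{\omega>0\}}$ with $\omega\in\mathcal W_\alpha(M)$, and set $D(h)=\int|h||\omega|$. For every $\sigma=2^{-J}$ and $\rho>0$, there are nonnegative random variables $A_1,A_2$ such that, for all $h\in C-u$,
$$\Xi(h)\le A_1\sigma^{-(d-1)/2}\|h\|_{H^{-a}}+\sigma^{a-d/2}\Big(\frac{D(h)}\rho+A_2\sqrt\rho\,\|h\|\Big). \tag{7}$$
Moreover $\mathsf EA_1^2+\mathsf EA_2^2\lesssim1$, uniformly in $J$ and $\rho$.

*Proof.* We split the indices into three groups.

*Step 1: $k\in\mathbb K_J$.* By the Cauchy–Schwarz inequality and (W2), these terms sum to at most $K(\sum_{\mathbb K_J}Z_k^2)^{1/2}\|h\|_{H^{-a}}$. By Proposition 2.4(i), $\mathsf E\sum_{\mathbb K_J}Z_k^2\lesssim\sigma^{-(d-1)}$.

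*Step 2: $|k|\le J$ and $k\notin\mathbb K_J$.* These terms sum to at most $\int|h|F$, where $F$ is the sum of $2^{-a|k|}Z_k|\psi_k|$ over this group. The function $F$ vanishes outside the shells
$$\Sigma_j=\{L2^{-j}<|\omega|\le2L2^{-j}\},\qquad1\le j\le J.$$
On $\Sigma_j$, only levels $i\ge j$ contribute.

Let $\mathcal Q_j$ be the set of dyadic cubes of side $2^{-j}$ that meet $\Sigma_j$. By (3), it has $O(2^{j(d-1)})$ elements. For $Q\in\mathcal Q_j$, set
$$Y_Q=\sum_{i\ge j}2^{-(i-j)(a-d/2)}\max\{Z_k\mid |k|=i,\ S_k\cap Q\ne\emptyset\}.$$
The maximum involves $O(2^{(i-j)d})$ variables and $a>d/2$, so $\mathsf EY_Q^2\lesssim1$. By (W1), $F\lesssim2^{-j(a-d/2)}Y_Q$ on $Q\cap\Sigma_j$.

We may take $L$ larger than $2\sqrt d$ times the Lipschitz constant of $\omega$. Then $\omega$ has a constant sign $s_Q$ on the concentric cube $3Q$, and $|h|=-s_Qh$ there. Let $\pi_Q\ge0$ be a rescaled and periodized copy of a fixed smooth function, at least $1$ on $Q$ and supported in $3Q$. We obtain
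$$\int_Q|h|\le-s_Q\langle h,\pi_Q\rangle .$$

Bounded overlap gives
$$\Big\|\sum_{Q\in\mathcal Q_j}c_Q\pi_Q\Big\|_{H^s}\lesssim2^{j(s-d/2)}\Big(\sum_Qc_Q^2\Big)^{1/2}$$
for $s=0$ and $s=r$, hence for $s=a$ by interpolation. Consequently,
$$\int_{\Sigma_j}|h|F\lesssim2^{-j(a-d/2)}\Big|\Big\langle h,\sum_Qs_QY_Q\pi_Q\Big\rangle\Big|\lesssim\Big(\sum_{Q\in\mathcal Q_j}Y_Q^2\Big)^{1/2}\|h\|_{H^{-a}} .$$
The random factor has $L^2(\mathsf P)$ norm $O(2^{j(d-1)/2})$. Since $d\ge2$, these norms sum over $j\le J$ to $O(\sigma^{-(d-1)/2})$. Steps 1 and 2 therefore give the first term of (7).

*Step 3: $|k|>J$.* These terms sum to at most $\sigma^{a-d/2}\int|h|R$, where
$$R=\sigma^{d/2-a}\sum_{|k|>J}2^{-a|k|}Z_k|\psi_k| .$$
Minkowski's inequality gives $\sup_x\mathsf ER(x)^4\lesssim1$. Hence $\mathsf E(R(x)-t)_+^2\lesssim(1+t)^{-2}$ for $t\ge0$. Now
$$\int|h|R\le\frac{D(h)}\rho+\|h\|\,\big\|(R-|\omega|/\rho)_+\big\|,$$
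and (3) implies
$$\mathsf E\big\|(R-|\omega|/\rho)_+\big\|^2\lesssim\int(1+|\omega|/\rho)^{-2}\le M\int_0^{\infty}(1+t/\rho)^{-2}dt=M\rho .$$
It remains to set $A_2=\rho^{-1/2}\|(R-|\omega|/\rho)_+\|$. ∎

### 3.3 Proof of Theorem 3.1

Let $h=\hat u-u$. By (5), (6) and the Lipschitz bounds on the $\phi_k$,
$$\tfrac12\|Th\|^2\le\nu\,\Xi(h)+\varepsilon^2 . \tag{8}$$
Choose $\sigma=2^{-J}$ with $\sigma^{\beta+b-1}\asymp\nu$, and set
$$\rho=\sigma^\beta,\qquad\delta=\sigma^{\beta+a-1/2},\qquad X=\|h\|_{H^{-a}}/\delta .$$
With these choices,
$$\nu\sigma^{-(d-1)/2}\asymp\delta,\qquad\nu\sigma^{a-d/2}\rho\asymp\delta^2,\qquad\varepsilon\lesssim\delta . \tag{9}$$

Since $\alpha\neq a-1/2$, Proposition 2.4(iii) gives $\|\omega^J\|_{H^a}\lesssim\sigma^{\beta+1/2-a}=\rho^2/\delta$. Applying (4) with $\chi=1$ and $\mathcal E=0$, we get
$$\|h\|^4\le\|h\|_{L^1}^2\lesssim D(h)\lesssim\rho^2(1+X). \tag{10}$$
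Insert (7) in (8), divide by $\delta^2$, and use (9) and (10):
$$X^2\lesssim A_1X+\frac{D(h)}{\rho^2}+A_2\frac{\|h\|}{\sqrt\rho}+1\lesssim(1+A_1)X+A_2^2+1 .$$
Thus $X^2\lesssim1+A_1^2+A_2^2$ and $\mathsf EX^2\lesssim1$. By (10),
$$\mathsf E\|h\|_{L^1}^2\lesssim\mathsf ED(h)\lesssim\rho^2 . \tag{11}$$
Since $\rho\asymp\nu^{\theta(\beta)}$, the theorem follows. ∎

## 4. COMPARISON OF $\operatorname{prox}_{\iota_C+f}$ WITH $P_C\circ\operatorname{prox}_f$

### 4.1 Constrained soft thresholding

We now turn to arbitrary images $u\in C$. By Assumption 2.1(ii) and (W2), there are a constant $\Gamma$ and vectors $\gamma_k\in\mathcal G$ such that
$$(\forall h\in\mathcal H)\quad\langle Th,\gamma_k\rangle=h_k,\qquad\|\gamma_k\|\le\Gamma2^{a|k|}.$$
The numbers $y_k=z(\gamma_k)$ are the empirical wavelet coefficients of [3].

Let $\varepsilon\le1/2$, $\lambda=2\Gamma\varepsilon\sqrt{\log(1/\varepsilon)}$ and $J_\varepsilon=\lceil b^{-1}\log_2(1/\varepsilon)\rceil$. Above level $J_\varepsilon$, the coefficients of any image in $C$ are at most of the order of the noise bound $\varepsilon2^{a|k|}$. Define
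$$B=\{v\in\mathcal H\mid |v_k-y_k|\le\lambda2^{a|k|}\text{ for all }|k|\le J_\varepsilon\},\qquad f=\iota_B .$$

As in [1], $f$ is separable in the wavelet basis, whereas $C$ is defined pointwise. The image $\operatorname{prox}_f0$ is the classical estimator obtained by soft thresholding the $y_k$ up to level $J_\varepsilon$ [3, 21]. We compare
$$u^\sharp=\operatorname{prox}_{\iota_C+f}0\qquad\text{and}\qquad u^\flat=P_C(\operatorname{prox}_f0),$$
with the convention that $u^\sharp=0$ if $C\cap B$ is empty.

### 4.2 Local rates

**Theorem 4.1** For every $u\in C$, the event $\{u\in B\}$ has probability at least $1-K\varepsilon$. On this event, the following hold.

(i) Simultaneously for all $\alpha\ge1$ with $\alpha\ne b-1$, all $\omega\in\mathcal W_\alpha(M)$, all windows $\chi$ and all $v\in C\cap B$,
$$\int\chi|v-u|^2\le\int\chi|v-u|\lesssim\lambda^{\min\{\theta(\alpha),1/2\}}+\sqrt{\mathcal E}.$$
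In particular, this holds for $v=u^\sharp$.

(ii) Suppose that $u=1_{\{\omega>0\}}$ near a point $x_0$, where $\omega$ is continuously differentiable, $\omega(x_0)=0$ and $\nabla\omega(x_0)\ne0$. If $\chi(x_0)>0$, there is a deterministic $c>0$ such that, for all small $\varepsilon$,
$$\int\chi|u^\flat-u|^2\ge c\,\varepsilon^{\theta(1)} .$$

(iii) If $u$ has bounded variation, then $\|u^\sharp-u\|^2\lesssim\|u\|_{BV}\lambda^{\theta(1)}$, whether or not its edges are saturated.

*Proof.* Each inequality defining $B$ fails for $u$ with probability at most $2\varepsilon^2$. There are $O(\varepsilon^{-d/b})$ of them and $b>d$, which gives the probability bound.

Assume from now on that $u\in B$. For $v\in C\cap B$ and $h=v-u$, we have
$$(\forall k)\qquad|h_k|\lesssim\min\{\lambda2^{a|k|},\,2^{-|k|d/2}\}. \tag{12}$$
The second bound is (W1). The first follows from the definition of $B$ when $|k|\le J_\varepsilon$, and from $2^{-|k|d/2}\le\varepsilon2^{a|k|}$ otherwise.

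(i) Let $\beta=\min\{\alpha,b-1\}$. By (12), (W4) and Proposition 2.4(iii),
$$|\langle h,\chi\omega^J\rangle|\lesssim\lambda|\chi\omega^J|_*\lesssim\lambda\sigma^{\beta+1-b}.$$
Choose $\sigma^{\beta+b-1}\asymp\lambda$. Then (4) gives $\int\chi|h|\lesssim\sqrt{\mathcal E}+\lambda^{\theta(\beta)}$. Finally, $\theta$ is increasing and $\theta(b-1)=1/2$.

(ii) The coefficients of $\operatorname{prox}_f0$ vanish above level $J_\varepsilon$. Each of the others is the point of least modulus of an interval containing $u_k$, so it is $O(2^{-|k|d/2})$. By (W1), $\operatorname{prox}_f0$ is $\Lambda$-Lipschitz with $\Lambda=K\varepsilon^{-1/b}$. Clipping preserves this property.

Near $x_0$, the edge is a graph over a coordinate hyperplane. Consider a line in the remaining coordinate direction that crosses this graph. At the crossing point, $u^\flat$ is at distance at least $1/2$ from $0$ or from $1$. Hence $|u^\flat-u|\ge1/4$ on an adjacent segment of length $1/(4\Lambda)$. Integrating over these lines gives the claim, since $\theta(1)=1/b$.

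(iii) The image $u^\sharp$ is the projection of $0$ onto a convex set containing $u$. Thus $h=u^\sharp-u$ satisfies $\|h\|^2\le-\langle u,h\rangle$. By (W3) and (12),
$$\|h\|^2\lesssim\|u\|_{BV}\sum_j2^{-j}\min\{\lambda2^{bj},1\}\lesssim\|u\|_{BV}\lambda^{1/b}.\qquad∎$$

At a regular saturated edge with $\alpha>1$, the local gain of $u^\sharp$ over $u^\flat$, measured in decibels, therefore grows at least in proportion to $\log(1/\varepsilon)$.

The set $C\cap B$ has diameter at most $1$. Taking $\chi=1$ in (i) thus gives the following.

**Corollary 4.2** The region $C\cap B$ contains $u$ with probability at least $1-K\varepsilon$, uniformly over $u\in C$. For every $\alpha\ge1$ with $\alpha\ne b-1$,
$$\sup_{u\in\mathcal U_\alpha(M)}\mathsf E\,\operatorname{diam}(C\cap B)^2\lesssim\lambda^{\min\{\theta(\alpha),1/2\}},$$
where the diameter is taken in $\mathcal H$.

## 5. OPTIMALITY OF THE RATES

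### 5.1 Perturbations of a straight edge

Write $x=(x',t)$ with $x'\in\mathbb T^{d-1}$ and $t\in[-1/2,1/2[$. Let $u_0=1_{\{0<t<1/2\}}$.

An image depends nonlinearly on the position of its edge. We therefore need a displacement profile all of whose odd powers have vanishing moments. Prouhet–Thue–Morse signs provide one. Take a smooth $p_0\ne0$ with $|p_0|\le1$, compactly supported in $]0,2^{-r}[\,\times\,]0,1[^{d-2}$. Set
$$p=\prod_{l=0}^{r-1}(\mathrm{Id}-V_l)\,p_0,$$
where $V_l$ is the translation by $2^{l-r}$ in the first variable.

The $2^r$ translates in this expression have disjoint supports in $]0,1[^{d-1}$ and coefficients $\pm1$. Hence $p^m=\prod_l(\mathrm{Id}-V_l)p_0^m$ for every odd $m$. This function is orthogonal to the polynomials of degree less than $r$.

Fix a smooth $\eta$ supported in $]-1/4,1/4[$ and equal to $1$ on $[-1/8,1/8]$. Fix $\rho_0\in\,]0,1/8]$ with $\rho_0\|\eta'\|_\infty\le1/2$. Let $\sigma=2^{-J}$ and $0<\rho\le\rho_0\sigma$.

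Divide $\mathbb T^{d-1}$ into $n=\sigma^{-(d-1)}$ cubes, and let $p_i$ be the copy of $p$ dilated and translated to the $i$-th cube. For $\tau\in\{-1,1\}^n$, set
$$\zeta_\tau=\rho\sum_i\tau_ip_i,\qquad u_\tau=1_{\{\zeta_\tau(x')<t<1/2\}} .$$
Almost everywhere, we have $u_\tau=u_0+e+\sum_i\tau_io_i$, where
$$e=-\tfrac12\operatorname{sign}(t)\,1_{\{|t|<\rho\sum_i|p_i|\}},\qquad o_i=-\tfrac12\operatorname{sign}(p_i)\,1_{\{|t|<\rho|p_i|\}} .$$
The $o_i$ have disjoint supports. The image $u_0+e$ is the average of the $u_\tau$, so it belongs to $C$.

**Proposition 5.1**

(i) If $\rho\le\rho_0\sigma^\alpha$, then $u_0$ and all the $u_\tau$ belong to $\mathcal U_\alpha(M_0)$, with $M_0$ independent of $\sigma$, $\rho$ and $\tau$.

(ii) $\|o_i\|^2\asymp\|o_i\|_{L^1}\asymp\rho\sigma^{d-1}$ and $\|e\|^2\asymp\rho$.

(iii) $\|\sum_ic_io_i\|_{H^{-a}}\lesssim\rho\sigma^{b-1}(\sum_ic_i^2)^{1/2}$ and $\|o_i\|_{H^{-a}}\gtrsim\rho\sigma^{b-1}$.

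(iv) $\|e\|_{H^{-a}}\lesssim\rho^2$.

*Proof.* (i) Use the level function $\sin\big(2\pi(t-\eta(t)\zeta_\tau(x'))\big)$, with $\zeta_\tau$ replaced by $0$ for $u_0$. Its $\mathcal C^\alpha$ norm is bounded because $\|\zeta_\tau\|_{\mathcal C^\alpha}\lesssim\rho\sigma^{-\alpha}$. Condition (3) holds because $t\mapsto t-\eta(t)\zeta_\tau(x')$ is a bijection of $[-1/2,1/2]$ with derivative at least $1/2$.

(ii) Integrate in $t$.

(iii) Let $q(x')$ be a polynomial of degree less than $r$. The integral $\int o_i\,q\,t^l$ vanishes by symmetry when $l$ is odd. When $l$ is even, it is a multiple of $\int q\,p_i^{l+1}=0$. Thus $o_i$ has $r$ vanishing moments, and its support has diameter $O(\sigma)$.

Set $m_j=\min\{1,2^j\sigma\}$. Taylor's formula for $j\le J$, and (W1) alone for $j>J$, give
$$\sum_{|k|=j}|\langle o_i,\psi_k\rangle|\lesssim\rho\sigma^{d-1}2^{jd/2}m_j^r .$$
A cube $S_k$ of level $j$ meets $O(m_j^{1-d})$ of the supports of the $o_i$. By the Cauchy–Schwarz inequality and (W2),
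$$\Big\|\sum_ic_io_i\Big\|_{H^{-a}}^2\lesssim\rho^2\sigma^{2d-2}\Big(\sum_j2^{j(d-2a)}m_j^{2r+1-d}\Big)\sum_ic_i^2 .$$
Since $d/2<a<r$, the sum over $j$ is $O(\sigma^{2a-d})$. This proves the upper bound.

For the lower bound, take $\varphi=p_i(x')\eta(t/\sigma)$. Then $|\langle o_i,\varphi\rangle|=\rho\sigma^{d-1}\int p^2$ and $\|\varphi\|_{H^a}\lesssim\sigma^{d/2-a}$.

(iv) The function $e$ is odd in $t$ and supported in $\{|t|\le\rho\}$. For smooth $\varphi$, it follows that
$$|\langle e,\varphi\rangle|\le\rho^2\sup_t\|\partial_t\varphi(\cdot,t)\|_{L^2(\mathbb T^{d-1})}\lesssim\rho^2\|\varphi\|_{H^a},$$
by the trace theorem and $a>3/2$. ∎

### 5.2 Lower bounds

**Theorem 5.2** Suppose that the noise is white, $\alpha\ge1$, $M\ge M_0$, and $\varepsilon$ is small enough.

(i) Every estimator $\tilde u$ satisfies $\sup_{u\in\mathcal U_\alpha(M)}\mathsf E\|\tilde u-u\|^2\gtrsim\varepsilon^{\theta(\alpha)}$.

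(ii) Let $\mathcal S$ be a confidence region that contains the true image with probability at least $0.9$ for every $u\in C$. Then
$$\sup_{u\in\mathcal U_\alpha(M)}\mathsf E\operatorname{diam}(\mathcal S)^2\gtrsim\varepsilon^{\min\{\theta(\alpha),1/2\}} .$$

(iii) If $u=u_0$, the minimizer $\hat u$ of $g$ over $C$ satisfies $\mathsf E\|\hat u-u_0\|^2\gtrsim\varepsilon^{\theta(a-1/2)}$.

*Proof.* By Pinsker's inequality, the total variation distance between the laws of $z$ under $u$ and $u'$ is at most $\|T(u-u')\|/(2\varepsilon)$.

(i) Take $\sigma^{\alpha+b-1}\asymp\varepsilon$ and $\rho=c\sigma^\alpha$. For a small constant $c$, Proposition 5.1(iii) shows that changing one sign $\tau_i$ moves the law by at most $0.1$ in total variation. Let $\operatorname{Ham}$ denote the Hamming distance. Assouad's lemma [22, Theorem 2.12] then gives, for every estimator $\hat\tau$,
$$\max_\tau\mathsf E_\tau\operatorname{Ham}(\hat\tau,\tau)\ge0.45\,n . \tag{13}$$
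Moreover $\|u_{\hat\tau}-u_\tau\|^2\asymp\rho\operatorname{Ham}(\hat\tau,\tau)/n$. Choose $u_{\hat\tau}$ nearest to $\tilde u$, so that $\|u_{\hat\tau}-u_\tau\|\le2\|\tilde u-u_\tau\|$. The resulting lower bound is of order $\rho\asymp\varepsilon^{\theta(\alpha)}$.

(ii) With the same family, choose $\hat\tau$ so that $u_{\hat\tau}\in\mathcal S$ whenever this is possible. The event $\{u_\tau\notin\mathcal S\}$ contributes at most $0.1\,n$ to (13). On its complement, $\operatorname{diam}(\mathcal S)\ge\|u_{\hat\tau}-u_\tau\|$. This gives the bound $\varepsilon^{\theta(\alpha)}$.

Next, take $\sigma=1$ and $\rho=c\sqrt\varepsilon$. For small $c$, Proposition 5.1(iv) shows that the laws under $u_0$ and $u_0+e$ are at distance at most $0.1$. Under $u_0$, the region $\mathcal S$ thus contains both images with probability at least $0.7$. Since $\|e\|^2\asymp\sqrt\varepsilon$, this gives the bound $\varepsilon^{1/2}$.

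(iii) Use $\sigma,\rho,\delta$ from Section 3.3, with $\beta=a-1/2$ and $\nu=\varepsilon$. Then $\delta=\rho^2$. Since $\beta>1$, we have $\rho\le\rho_0\sigma$ for small $\varepsilon$.

We first show that $\hat u$ lowers the criterion by order $\delta^2$. By Proposition 5.1(iii) and (iv), $\|T(u_\tau-u_0)\|\lesssim\delta$ for all $\tau$. Choose $\tau_i=\operatorname{sign}\langle\xi,o_i\rangle$. The variable $\langle\xi,o_i\rangle$ is centered Gaussian with variance $\|To_i\|^2$, so
$$\varepsilon\,\mathsf E\langle\xi,u_\tau-u_0\rangle=\varepsilon\sum_i\mathsf E|\langle\xi,o_i\rangle|\gtrsim\varepsilon n\rho\sigma^{b-1}\asymp\delta^2 .$$
Compare $\hat u$ with $u_0+\kappa(u_\tau-u_0)\in C$, for a small constant $\kappa$. By (5), there is $c_1>0$ such that
$$\mathsf E\big(g(u_0)-g(\hat u)\big)\ge c_1\delta^2 . \tag{14}$$

Now let $h=\hat u-u_0$. By (5), $g(u_0)-g(\hat u)\le\varepsilon\Xi(h)-\frac12\|Th\|^2$. Apply (7) with $\sigma$ replaced by $m\sigma$ and $\rho$ by $m'\rho$. Here $m$ is a power of $2$ with $1\le m\le1/\sigma$, and $m'\ge1$.

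By Young's inequality and (9), $\varepsilon$ times the first term of (7), minus $\frac12\|Th\|^2$, is at most $KA_1^2m^{1-d}\delta^2$. We bound the other terms in expectation by (9), (11) and the Cauchy–Schwarz inequality. Dividing by $\delta^2$ and using (14), we find
$$c_1\le K\Big(m^{1-d}+\frac{m^{a-d/2}}{m'}+m^{a-d/2}\sqrt{m'\,\mathsf E\|h\|^2/\rho}\Big),$$
with $K$ independent of $m$, $m'$ and $\varepsilon$.

Fix $m$, and then $m'$, so that the first two terms contribute at most $c_1/2$. This choice is admissible for small $\varepsilon$. It follows that $\mathsf E\|h\|^2\gtrsim\rho\asymp\varepsilon^{\theta(a-1/2)}$. ∎

Theorems 3.1 and 5.2 together determine the risk of least squares.

**Corollary 5.3** In white noise, let $\hat u$ minimize $g$ over $C$. For $\alpha\ge1$ with $\alpha\ne a-1/2$, and for $M\ge M_0$,
$$\sup_{u\in\mathcal U_\alpha(M)}\mathsf E\|\hat u-u\|^2\asymp\varepsilon^{\theta(\min\{\alpha,\,a-1/2\})}\qquad(\varepsilon\to0).$$
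In particular, this single estimator attains the minimax rate for every $\alpha\in[1,a-1/2[$.

## 6. CONCLUSION

For blurs of finite order $a>\max\{d,3\}/2$, a range constraint adapts to the regularity of saturated edges. On black-and-white images in white noise, it makes unpenalized least squares minimax below the sharp limit $\alpha=a-1/2$. Combined with wavelet thresholding, it improves the local exponent at saturated edges with $\alpha>1$, which clipping does not do. The cost of computing $\operatorname{prox}_{\iota_C+f}$ can thus be repaid by a power of the noise level.

The results are asymptotic and concern a continuous model. We claim no improvement at edges that stay away from saturation. The rates at the borderline values $\alpha=a-1/2$ and $\alpha=b-1$ are determined only up to an arbitrarily small loss in the exponent. Local rates for least squares on general images remain open, as do rates for the variance-weighted data term of [1].
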